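\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SLRA}{SLRA}

\title{A Short Proof of the Hankel-Toeplitz Characterization of the
Constant-Amplitude Atomic Norm via Idempotents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
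We revisit the theorem of Wu, Yang, and Xu that relates the atomic norm of
multichannel signals with constant amplitude (CA) to a convex structured
low-rank approximation (SLRA) problem, and we give a short, self-contained
proof of all three of its statements. The Hankel-Toeplitz constraints of the
SLRA are read as one inequality between polynomials. When the Toeplitz matrix
is singular, the constant $1$ splits into orthogonal idempotents modulo a
kernel polynomial, and this splitting is the required atomic decomposition.
The Carath\'eodory-Fej\'er theorem, the Hankel factorization lemma, and the
Schur complements of the original proof are not needed. The only theorem
invoked is the spectral theorem for unitary matrices.
\end{abstract}

\noindent\textbf{Key words.} Frequency estimation, constant amplitude, atomic
norm, Hankel-Toeplitz block matrices, idempotents.

\smallskip
\noindent\textbf{MSC codes.} 15B05, 15B48, 90C22, 94A12

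\section{Introduction}
Suppose that $K$ complex sinusoids are sampled at $N$ equispaced instants in
each of $L$ channels. The samples form the $N\times L$ matrix
\begin{equation}\label{eq:model}
\m{X}=\sum_{k=1}^{K}\m{a}_N(f_k)\,\m{s}_k,\qquad
\m{a}_N(f)=\bigl[1,e^{i2\pi f},\ldots,e^{i2\pi(N-1)f}\bigr]^T,
\end{equation}
where $f_k\in\bT\triangleq[-1/2,1/2)$ is a frequency and the row vector
$\m{s}_k\in\bC^{1\times L}$ lists its coefficients in the channels. The signal
has constant amplitude (CA) if, for each $k$, the entries of $\m{s}_k$ have a
common modulus. This is the case, for instance, when an antenna array receives
phase-modulated sources.

Atomic norm minimization \cite{chandrasekaran,tang} turns the estimation of
the frequencies into a convex problem, which is useful only if the norm can be
computed. For CA signals, Wu, Yang, and Xu \cite{saca} proposed to compute it
by a semidefinite program with one positive-semidefinite (PSD) Hankel-Toeplitz
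block matrix per channel. They call this program a convex structured low-rank
approximation (SLRA). Their main theorem \cite[Theorem 2.2]{saca} says that
its value is nondecreasing in the size of the blocks, never exceeds the atomic
norm, and equals that norm when the optimal Toeplitz matrix is singular.

In this paper, we give a simpler proof of that theorem, with the same
hypotheses and conclusions. Our contributions are as follows.
\begin{enumerate}
\item We write the $L$ matrix constraints as a single inequality, from which
the first two statements are read off (see Section~\ref{sec:proof}).
\item We obtain the third statement by evaluating the same inequality at
idempotents. This treats all channels at once and factorizes no Hankel or
Toeplitz matrix (see Section~\ref{sec:proof}).
\item We show by a $3\times2$ example that the third statement is false
without its rank condition (see Section~\ref{sec:why}).
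\end{enumerate}

\subsection{Relations to Prior Art}
The closest work is the proof in \cite[Section 2.3]{saca}, which develops
arguments for rank-constrained models in \cite{wu2022,smart}. Its proof of the
third statement has six steps. The Toeplitz matrix is decomposed by the
Carath\'eodory-Fej\'er theorem \cite[Theorem 11.5]{yang2018}. The column
inclusion property of PSD matrices places each Hankel matrix in its range. A
pseudo-inverse then gives a two-sided factorization of the Hankel matrix,
whose middle factor is diagonal by \cite[Lemma 4]{yang2016}. A Schur
complement bounds the diagonal entries, and an optimality argument normalizes
them. The first, second, and fourth steps are quoted from other sources. The
recent account of the Hankel-Toeplitz model in \cite{wu2026} still rests on
the Carath\'eodory-Fej\'er theorem and column inclusion. The proof below uses
none of the three quoted results, and it is shorter than the original even if
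their proofs are not counted.

Our ingredients are classical. Diagonalizing a shift that is unitary for a
Toeplitz form is a standard way to prove the Carath\'eodory-Fej\'er theorem
and its extensions \cite{gurvits,yang2016,chao}. Working modulo the kernel of
a moment matrix, with interpolation polynomials supplying the weights, is
Laurent's approach to the theorems of Curto and Fialkow \cite{laurent}.
Replacing such a polynomial by its square is the old argument for the
positivity of Gaussian quadrature weights \cite[Section 3.4]{szego}. The
domination of a Hankel form by a Toeplitz form appears in the work of Horn
\cite{horn} and of Cotlar and Sadosky (see \cite{sadosky}). What we add is
the observation that the Hankel data of all channels pass to the same quotient
ring as the Toeplitz form. The identity $e=e^2$ in that ring then replaces
the matrix computations.

\subsection{Notation}
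We keep the notation of \cite{saca}. Vectors and matrices are in boldface.
The superscripts $T$ and $H$ stand for transposition and conjugate
transposition, and a bar for conjugation. The $j$-th row and the $l$-th column
of $\m{Z}$ are $\m{Z}_{j,:}$ and $\m{Z}_{:,l}$, and its first $N$ rows form
$\m{Z}_{\{1,\ldots,N\}}$. For $\m{x},\m{t}\in\bC^{2n-1}$, the $n\times n$
Hankel matrix $\cH\m{x}$ and Toeplitz matrix $\cT\m{t}$ have $(j,k)$ entries
$x_{j+k-1}$ and $t_{n+k-j}$. We always assume $t_j=\overline{t}_{2n-j}$, so
that $\cT\m{t}$ is Hermitian. The space of complex polynomials in $\zeta$ of
degree less than $d$ is $\cP_d$, with $\cP_0=\{0\}$. The coefficient vector of
$p\in\cP_n$, constant term first, is $\m{p}\in\bC^n$.

\section{SLRA Characterization of the CA Atomic Norm}
\subsection{Definition of the Atomic Norm}
The theorem concerns the set of atoms
\[
\cA'=\bigl\{\m{a}_N(f)\m{\psi}:\ f\in\bT,\ \m{\psi}\in\bC^{1\times L},\
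\norm{\m{\psi}}_\infty=1\bigr\}.
\]
The atomic norm $\norm{\m{X}}_{\cA'}$ is the infimum of the total weight over
all ways of writing $\m{X}$ as a finite nonnegative combination of atoms.
Absorbing each weight into its row vector gives
\begin{equation}\label{eq:norm}
\norm{\m{X}}_{\cA'}=\inf\Bigl\{\sum_k\norm{\m{s}_k}_\infty:\
\m{X}=\sum_k\m{a}_N(f_k)\,\m{s}_k\Bigr\}.
\end{equation}
Requiring $|\psi_l|=1$ for all $l$ leads to the same norm, because each point
of the closed unit disk is the midpoint of two points of the unit circle
\cite[Lemma 2.1]{saca}. This explains the name CA atomic norm and plays no
part in the proof.

\subsection{Statement of the Characterization}
The following theorem is proved in the next subsection.

\begin{theorem}[{Wu, Yang, and Xu \cite[Theorem 2.2]{saca}}]\label{thm:main}
Let $\m{X}\in\bC^{N\times L}$ and $n\ge\lceil(N+1)/2\rceil$. Write
$\SLRA(\m{X},n)$ for the value of the problem
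\begin{equation}\label{eq:sdp}
\begin{split}
&\min_{\m{t}\in\bC^{2n-1},\ \m{Z}\in\bC^{(2n-1)\times L}}\
\frac1n\tr(\cT\m{t}),\\
&\text{subject to }
\begin{bmatrix}\cT\overline{\m{t}}&\cH\overline{\m{Z}}_{:,l}\\
\cH\m{Z}_{:,l}&\cT\m{t}\end{bmatrix}\succeq\m{0},\quad l=1,\ldots,L,
\qquad \m{Z}_{\{1,\ldots,N\}}=\m{X}.
\end{split}
\end{equation}
Then:
\begin{enumerate}
\item $\SLRA(\m{X},n)\le\SLRA(\m{X},n+1)$;
\item $\SLRA(\m{X},n)\le\norm{\m{X}}_{\cA'}$;
\item $\SLRA(\m{X},n)=\norm{\m{X}}_{\cA'}$ whenever \eqref{eq:sdp} has an
optimal solution in which $\cT\m{t}$ is rank-deficient.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We encode a pair $(\m{t},\m{Z})$ by a Hermitian form $Q$ on $\cP_n$ and a
linear map $\Lambda:\cP_{2n-1}\to\bC^{1\times L}$, defined by
\[
Q(p)=\m{p}^T(\cT\m{t})\,\overline{\m{p}},\qquad
\Lambda(\zeta^{j-1})=\m{Z}_{j,:},\quad j=1,\ldots,2n-1.
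\]
Since $\cT\m{t}$ is Toeplitz, the objective in \eqref{eq:sdp} is $Q(1)$, and
\begin{equation}\label{eq:shift}
Q(\zeta p)=Q(p),\qquad p\in\cP_{n-1}.
\end{equation}

\begin{lemma}\label{lem:ineq}
The $L$ PSD constraints in \eqref{eq:sdp} hold if and only if
\begin{equation}\label{eq:key}
2\norm{\Lambda(pq)}_\infty\le Q(p)+Q(q)\qquad\text{for all }p,q\in\cP_n.
\end{equation}
\end{lemma}

\begin{proof}
The $l$-th entry of $\Lambda(pq)$ is
$\Lambda_l(pq)=\m{p}^T(\cH\m{Z}_{:,l})\m{q}$. Hence
\[
\begin{bmatrix}\m{q}\\ \overline{\m{p}}\end{bmatrix}^H
\begin{bmatrix}\cT\overline{\m{t}}&\cH\overline{\m{Z}}_{:,l}\\
\cH\m{Z}_{:,l}&\cT\m{t}\end{bmatrix}
\begin{bmatrix}\m{q}\\ \overline{\m{p}}\end{bmatrix}
=Q(p)+Q(q)+2\operatorname{Re}\Lambda_l(pq).
\]
Minimizing over the unimodular multiples of $p$ turns the last term into
$-2|\Lambda_l(pq)|$.
\end{proof}

We now take the three statements in order.

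\medskip\noindent\emph{First statement.}
Given a feasible pair for $n+1$, keep the leading $n\times n$ part of its
Toeplitz matrix and the first $2n-1\ge N$ rows of $\m{Z}$. This restricts $Q$
and $\Lambda$ to lower degrees, so it preserves \eqref{eq:key} and $Q(1)$.

\medskip\noindent\emph{Second statement.}
Given $\m{X}=\sum_k\m{a}_N(f_k)\m{s}_k$, put $b_k=\norm{\m{s}_k}_\infty$ and
$w_k=e^{i2\pi f_k}$. Choose $\cT\m{t}=\sum_kb_k\m{a}_n(f_k)\m{a}_n(f_k)^H$ and
$\m{Z}=\sum_k\m{a}_{2n-1}(f_k)\m{s}_k$. Then
\[
2\norm{\Lambda(pq)}_\infty
=2\Bigl\|\sum_kp(w_k)q(w_k)\m{s}_k\Bigr\|_\infty
\le\sum_kb_k\bigl(|p(w_k)|^2+|q(w_k)|^2\bigr)=Q(p)+Q(q).
\]
The pair is therefore feasible, with objective $\sum_kb_k$. Now take the
infimum in \eqref{eq:norm}.

\medskip\noindent\emph{Third statement.}
Let $(\m{t},\m{Z})$ be feasible with $\cT\m{t}$ singular. Choose a nonzero
$g\in\cP_n$ with $Q(g)=0$ whose degree $r\le n-1$ is as small as possible.
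Let $\cR=\bC[\zeta]/(g)$ be the ring of polynomials modulo $g$.

We first check that $Q$ and $\Lambda$ pass to $\cR$. By \eqref{eq:shift},
$Q(\zeta^\alpha g)=0$ for $0\le\alpha\le n-1-r$. A vector at which a PSD form
vanishes lies in its kernel, so $Q(p)$ depends only on $p$ modulo $g$. Next,
put $p=c\,\zeta^\alpha g$ and $q=\zeta^\beta$ in \eqref{eq:key}, where
$0\le\beta\le n-1$, and let $c\to\infty$. This gives
$\Lambda(\zeta^{\alpha+\beta}g)=0$. The exponent $\alpha+\beta$ takes every
value from $0$ to $2n-2-r$, so $\Lambda$ vanishes on all multiples of $g$ in
$\cP_{2n-1}$. Thus $Q$ and $\Lambda$ are well defined on $\cR$, and
\eqref{eq:key} holds for $p,q\in\cR$.

Each element of $\cR$ has a representative in $\cP_r\subseteq\cP_{n-1}$. Hence
$Q$ is positive definite on $\cR$ by the minimality of $r$, and multiplication
by $\zeta$ is unitary on $(\cR,Q)$ by \eqref{eq:shift}. Let
$w_k=e^{i2\pi f_k}$ be its distinct eigenvalues. By the spectral theorem, the
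element $1$ splits along the orthogonal eigenspaces:
\begin{equation}\label{eq:split}
1=\sum_ke_k,\qquad \zeta e_k=w_ke_k,\qquad Q(1)=\sum_kQ(e_k).
\end{equation}
(If $r=0$, then $\cR=\{0\}$ and the sums are empty.) For $k\ne m$ we have
$w_ke_ke_m=\zeta e_ke_m=w_me_ke_m$, so $e_ke_m=0$. Therefore
$e_k=e_k\cdot1=e_k^2$. Set $\m{s}_k=\Lambda(e_k)$. Then \eqref{eq:split}, and
\eqref{eq:key} with $p=q=e_k$, give
\[
\m{Z}_{j,:}=\Lambda\Bigl(\zeta^{j-1}\sum_ke_k\Bigr)=\sum_kw_k^{j-1}\m{s}_k,
\qquad
\norm{\m{s}_k}_\infty=\norm{\Lambda(e_k^2)}_\infty\le Q(e_k).
\]
The first $N$ rows read $\m{X}=\sum_k\m{a}_N(f_k)\m{s}_k$, and so
\begin{equation}\label{eq:chain}
\norm{\m{X}}_{\cA'}\le\sum_k\norm{\m{s}_k}_\infty\le\sum_kQ(e_k)=Q(1).
\end{equation}
For an optimal pair, $Q(1)=\SLRA(\m{X},n)$. The second statement supplies the
reverse inequality, and the theorem is proved. \qed

\begin{remark}
The proof also yields the facts used for frequency retrieval in \cite{saca}.
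By \eqref{eq:split}, every polynomial $p$ equals $\sum_kp(w_k)e_k$ in $\cR$.
So the $e_k$ form an orthogonal basis of $\cR$, the $w_k$ are the $r$ roots of
$g$, and the $e_k$ are the Lagrange polynomials at these roots. Moreover,
$Q(p)=\sum_kQ(e_k)|p(w_k)|^2$, which is the Vandermonde decomposition
\[
\cT\m{t}=\sum_{k=1}^rQ(e_k)\,\m{a}_n(f_k)\m{a}_n(f_k)^H.
\]
At an optimal pair, equality holds throughout \eqref{eq:chain}. The
decomposition of $\m{X}$ then attains the atomic norm, and its amplitudes are
$\norm{\m{s}_k}_\infty=Q(e_k)$.
\end{remark}

\subsection{Why Is the Rank Condition Needed?}\label{sec:why}
Singularity of $\cT\m{t}$ was used only to produce $g$, but it cannot be
omitted. Take $N=3$, $L=2$, $n=2$, and
\[
\m{X}=\begin{bmatrix}1&1\\0&0\\1&-1\end{bmatrix}.
\]
The two Hankel matrices are $\m{I}$ and $\diag(1,-1)$. Hence $\cT\m{t}=\m{I}$
is feasible and $\SLRA(\m{X},2)\le1$. On the other hand, the linear functional
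$F(\m{Y})=y_{1,1}+y_{3,1}+y_{1,2}-y_{3,2}$ has $F(\m{X})=4$. On an atom, with
$w=e^{i2\pi f}$, it satisfies
\[
|F(\m{a}_3(f)\m{\psi})|\le|1+w^2|+|1-w^2|\le2\sqrt2,
\]
because $|1+w^2|^2+|1-w^2|^2=4$. Consequently,
$\norm{\m{X}}_{\cA'}\ge\sqrt2>\SLRA(\m{X},2)$.

\section{Conclusion}
The SLRA characterization of the CA atomic norm was derived from the shift
invariance \eqref{eq:shift} and the inequality \eqref{eq:key}. Monotonicity
follows by restriction, the bound by the atomic norm follows from
$2|uv|\le|u|^2+|v|^2$, and exactness follows by splitting $1$ into
idempotents. It would be interesting to describe the signals for which some
finite $n$ gives exactness.

\end{document}
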